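# Beating the Unigram Likelihood of Character-Level Tokenisation is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, given a binary dataset and a vocabulary budget, it is NP-hard to decide whether any tokeniser has a better unigram log-likelihood than the character-level one. Unless P = NP, the likelihood gained by tokenising thus cannot be approximated within any factor, although the number of tokens saved has an approximation scheme. For bottom-up tokenisers on datasets of length $N$, it is NP-hard to tell an optimal gain of zero from one of $cN$ bits, for some $c>0$. For direct tokenisers, and for UnigramLM's marginal likelihood, the same holds with $N^{1-\varepsilon}$ bits for every $\varepsilon>0$, while the problem with $\varepsilon N$ bits is in P. We also show that, unless P = NP, the best approximation ratio for the negative log-likelihood of binary bottom-up tokenisation, on instances with a positive optimum, is $\Theta(N)$. The previous lower bound was logarithmic.

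## 1 Introduction

Every tokeniser competes with a baseline that needs no training: leaving the text as characters. Likelihood-based methods try to improve on this baseline by finding tokens under which a unigram model fits the data better. They include UnigramLM (Kudo, 2018) and likelihood-guided merging in the style of WordPiece (Schuster and Nakajima, 2012; Yavuz et al., 2026). The weakest guarantee one could ask of them is the following:

> *if some tokeniser beats characters, can we find one that does?*

Under compression the answer is yes, and much more is known. Minimising the number of tokens is NP-hard (Whittington et al., 2025; Kozma and Voderholzer, 2024), even over bounded alphabets (Kastreva et al., 2026a). It is also hard to approximate within nearly linear factors (Kastreva et al., 2026b; Baliga et al., 2026a; Ion et al., 2026; Bastan et al., 2026). The number of tokens *saved*, however, is easy to approximate. BPE obtains a constant fraction of the optimal savings (Kozma and Voderholzer, 2024). Over fixed alphabets, there are approximation schemes for both direct (Ion et al., 2026) and bottom-up tokenisers (Baliga et al., 2026b).

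For log-likelihood, the closest work is that of Kastreva et al. (2026b). They study the *loss*, i.e., the negative log-likelihood. Assuming P ≠ NP, they rule out $N^{1-\varepsilon}$-approximations for binary direct tokenisation and $o(\log N)$-approximations for binary bottom-up tokenisation. The gaps they prove are $o(N)$ bits wide, and do not exclude an approximation scheme for the *gain*, the number of bits saved over characters. Their results also do not cover UnigramLM, which sums over segmentations. Three questions remain:

> *(i) where between $\log N$ and $N$ is the best ratio for the bottom-up loss? (ii) can the likelihood gain be approximated, as token savings can? (iii) does summing over segmentations make the gain easier to approximate?*

We answer all three over a binary alphabet, assuming P ≠ NP (Table 1). For (i), the ratio is $\Theta(N)$ on instances with a positive optimum, so returning characters is optimal up to a constant factor. For (ii) and (iii), the gain has no approximation with any ratio, because it is NP-hard to decide whether it is positive. We also bound how large a gain can be hidden in this way. A constant number of bits per character can be hidden for bottom-up tokenisers, but not for direct or marginal ones.

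| Optimum (binary alphabet) | Known before | NP-hard to distinguish | Limit on improvement |
|---|---|---|---|
| bottom-up loss | ratio $o(\log N)$ is hard | $2$ from $>cN$ (Thm. 1) | ratio $N/2$ is trivial if the optimum is positive |
| bottom-up gain | exact solution is hard | $0$ from $\ge cN$ (Thm. 2) | gain is at most $N$ |
| direct gain | exact solution is hard | $0$ from $\ge N^{1-\varepsilon}$ (Thm. 3) | $0$ vs. $\varepsilon N$ is in P (Thm. 4) |
| marginal gain | — | $0$ from $\ge N^{1-\varepsilon}$ (Thm. 3) | $0$ vs. $\varepsilon N$ is in P (Thm. 4) |

*Table 1: Values are in bits, $c>0$ is some constant, and $\varepsilon>0$ is any constant. The earlier bounds follow from Kastreva et al. (2026b).*

Our main tool is a **ballast**: many copies of six very short strings, on which a tokeniser has only two good options. It can keep characters, or it can make each of the six strings a token. A hard instance added to the ballast can be exploited only under the second option. We tune the ballast so that this option wins exactly on YES instances.

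## 2 Tokenisation

We largely follow the notation of Kastreva et al. (2026b), with logarithms in base 2. A **dataset** $\mathcal D$ is an explicitly listed multiset of non-empty strings over an alphabet $\Sigma$, with total length $N$. A **vocabulary** with **budget** $K$ is a set $\mathcal S\subset\Sigma^+$ consisting of $\Sigma$ and at most $K$ further tokens. A **segmentation** $\sigma$ writes each string of $\mathcal D$ as a concatenation of tokens. All our hardness results use $\Sigma=\{0,1\}$.

### 2.1 Tokenisation Objectives

Let token $s$ occur $f_s$ times in $\sigma$, and let $F=\sum_s f_s$. For non-negative weights $p$ with $\sum_s p_s\le1$, write $p(\sigma)=\prod_s p_s^{f_s}$. The **loss** of $\sigma$ is

$$\mathfrak G(\sigma)=\sum_{s:f_s>0} f_s\log\frac F{f_s}=\min_p\,\bigl(-\log p(\sigma)\bigr),\tag{1}$$

where the second equality is Gibbs' inequality. By (1), the loss is **superadditive**: if the token occurrences are split into groups, it is at least the sum of the groups' losses.

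We write $\mathfrak G_{\rm char}(\mathcal D)$ for the loss of the segmentation into characters. It is at most $N$ on binary data. A tokeniser's **gain** is $\mathfrak G_{\rm char}(\mathcal D)$ minus its loss.

### 2.2 Classes of Tokenisers

A **bottom-up tokeniser** is a sequence of at most $K$ merges, applied in order to the character-level segmentation. The merge $(s,s')$ joins non-overlapping adjacent occurrences of the tokens $s,s'$, scanning from left to right.

A **direct tokeniser** is a vocabulary. Its loss is the least loss of a segmentation over that vocabulary.

A **marginal tokeniser**, as in UnigramLM, is a vocabulary together with a distribution $p$ on it. Its loss is

$$-\sum_{x\in\mathcal D}\log P(x),\qquad\text{where}\quad P(x)=\sum_{\sigma\text{ segments }x}p(\sigma).$$

Here $P(x)$ is the probability that a stream of independent tokens drawn from $p$ begins with a segmentation of $x$. In particular, $P(x)\le 1$.

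For any dataset and budget, the optimal gains satisfy

$$0\le \mathrm{gain}^\star_{\uparrow}\le\mathrm{gain}^\star_{\rm dir}\le\mathrm{gain}^\star_{\rm marg}.$$

Repeating the dataset $t$ times multiplies each of them by $t$.

Finally, we use a code of Kastreva et al. (2026b). Given a larger alphabet $\Gamma$, assign each symbol $a$ a distinct identifier $y_1\cdots y_L$ of $L=\lceil\log|\Gamma|\rceil$ bits, and set

$$\langle a\rangle=11\,0y_1\,0y_2\cdots0y_L\,0.$$

In any concatenation of such blocks and zeros, the pattern $11$ appears only at the starts of blocks.

## 3 Beating Characters with Bottom-up Tokenisation is NP-hard

### 3.1 Collapsing a Single String

We start from the instances of Kastreva et al. (2026b). For $w\in\Gamma^n$, let $\widetilde w$ be obtained by replacing each symbol $a$ with the **codeword** $\langle a\rangle\langle a\rangle0$. The **centre** of a codeword is the first character of its second block.

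**Fact 1** (Kastreva et al., 2026b, App. B). *There are a rational $\delta\in(0,1]$, an integer $\Delta$, and a polynomial-time map from 3SAT formulas to pairs $(w,K)$, with $w\in\Gamma^n$ and $|\Gamma|\le n$, such that:*

*(a) of any two adjacent symbols of $w$, at least one occurs at most $\Delta$ times in $w$;*

*(b) if the formula is satisfiable, at most $K$ merges turn $\widetilde w$ into a single token;*

*(c) otherwise, every sequence of at most $K+4$ merges leaves at least $\delta n$ tokens that contain a centre.*

*The length $n$ may be assumed to exceed any fixed constant.*

App. A locates each item in their paper. We first show that the loss of their NO instances is linear.

**Theorem 1.** *There is a constant $c>0$ such that, for binary bottom-up tokenisation, it is NP-hard to distinguish optimal loss $2$ from optimal loss above $cN$. On instances with a positive optimum, characters are an $N/2$-approximation, and no polynomial-time $cN/2$-approximation exists unless P = NP.*

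*Proof sketch.* The full proof is in App. A.1. We group the tokens of a NO instance into $\Omega(n)$ phrases, each at least three codewords long. Every phrase occurs only $O(1)$ times, so phrases cost $\Omega(\log n)$ bits on average. The total is $\Omega(n\log n)=\Omega(N)$. ∎

This threshold differs from that of compression, which has an $o(N)$-approximation on a single binary string (Baliga et al., 2026a).

### 3.2 Charging for the First Merge

Let $\mathcal A$ contain eight copies of each of $00,01,10,11$ and one copy of each of $0,1$. Its character-level loss is $66$. If every string is one token, its loss is

$$\Lambda=34\log34-96\in(76,77).$$

Every other outcome of merging is worse still. Each copy of $\mathcal A$ thus charges about 11 bits to any tokeniser that merges anything.

**Reduction 1.** *Given $(w,K)$ from Fact 1, let $c_0=\delta/50$ and $\theta=\lfloor c_0|\widetilde w|\rfloor$. Let $\mathcal D_t$ consist of $\widetilde w$ and $t$ copies of $\mathcal A$, and define*

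$$g(t)=\mathfrak G_{\rm char}(\mathcal D_t)-t\Lambda.$$

*Output $\mathcal D_t$ for the least integer $t\ge0$ with $g(t)\le\theta$, together with budget $K+4$.*

**Theorem 2.** *There is a constant $c>0$ such that, on binary datasets, it is NP-hard to distinguish $\mathrm{gain}^\star_\uparrow=0$ from $\mathrm{gain}^\star_\uparrow\ge cN$. Unless P = NP, the bottom-up gain therefore has no polynomial-time approximation with any ratio.*

*Proof sketch.* The full proof is in App. A.2. After paying for the ballast, a tokeniser has about $\theta$ bits left to spend on $\widetilde w$. It needs $O(\log N)$ bits on YES instances, and more than $\theta$ on NO instances. ∎

## 4 Beating Characters with Direct Tokenisation is NP-hard

Reduction 1 fails for direct tokenisers, which can add the token $\widetilde w$ and leave the ballast untouched. In fact, a single substring that occurs much more often than chance already yields a positive gain (App. C). We thus need short hard strings, hidden in a far larger ballast. The marginal likelihood adds a second difficulty: its parameters are continuous, so we must also exclude arbitrarily small improvements near the character-level solution.

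### 4.1 Gap Independent Set on Cubic Graphs

Let $\alpha(G)$ be the size of a largest independent set of $G$. We use the following consequence of the PCP theorem.

**Fact 2** (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). *There is a rational $\gamma\in(0,1]$ such that, given a simple cubic graph $G$ on $n$ vertices and a positive integer $k\le n$, it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-\gamma n$.*

By taking disjoint copies, we may assume that $n$ exceeds any fixed constant.

### 4.2 Reducing from Independent Set

Our second ballast uses the six strings in $B=B_2\cup B_3$, where

$$B_2=\{01,10\},\qquad B_3=\{001,011,100,110\}.$$

Note that $\sum_{x\in B}2^{-|x|}=1$. When the strings have frequencies $2^{-|x|}$, characters and whole strings therefore have equal loss. Moreover, no string of $B$ fits inside a long run of equal characters, so these tokens are of little use on text made of long runs.

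**Reduction 2.** *Given $(G,k)$, construct two datasets.*

***Payload.*** *Let $\Gamma$ contain $\#$ and symbols $a_i,b_i$ for $1\le i\le\lceil\sqrt n\rceil$. Give each vertex $v$ a distinct name $\bar v=a_ib_j$. Take three copies of each **vertex-string** $\bar v$, $\#\bar v$ and $\bar v\#$. Take one **edge-string** $\#\bar u\#\bar v\#$ per edge $\{u,v\}$. Replace each symbol $a$ by its block $\langle a\rangle$, of length $q=2L+3$, to obtain $\mathcal E_0$. Then replace each bit by eight copies of itself to obtain $\mathcal E$. Set*

$$K=3n+k+|\Gamma|q+16,\qquad T=\tfrac{27}2n-3k.$$

***Ballast.*** *Let $C=\lceil10^4/\gamma\rceil$ and $W=n^C$. Let $h$ be an integer within $1$ of $\frac12\sqrt{(T+\gamma n/4)\,W\ln W}$. The dataset $\mathcal B$ has $2(W+h)$ copies of each string in $B_2$ and $W-h$ copies of each string in $B_3$.*

*Output $\mathcal D=\mathcal B\uplus\mathcal E$ with budget $K$.*

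The vertex- and edge-strings adapt a classical gadget from grammar compression (Storer and Szymanski, 1982; Charikar et al., 2005). Baliga et al. (2026a) also use this gadget, and Baliga et al. (2026b) build codewords cheaply from two halves. The ballast and its analysis are the new part.

**Theorem 3.** *For every constant $\varepsilon>0$, it is NP-hard to distinguish binary instances with $\mathrm{gain}^\star_\uparrow\ge N^{1-\varepsilon}$ from those with $\mathrm{gain}^\star_{\rm marg}=0$. Unless P = NP, neither the direct nor the marginal gain therefore has a polynomial-time approximation with any ratio. This holds even if the algorithm only has to output the vocabulary.*

*Proof sketch.* The full proof is in App. B. Any distribution $p$ that competes with characters puts almost all its mass either on $\{0,1\}$ or on $B$. In the first case, moving mass $y$ to longer tokens loses $\Omega(Wy)$ bits on the ballast, more than the payload can return. In the second case, the tilt $h$ earns a bonus of about $(T+\gamma n/4)\log W$ bits, and each payload token outside $B$ costs about $\log W$ bits. YES instances need only $T$ such tokens, while NO instances need at least $T+\gamma n/2$. ∎

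### 4.3 A Linear Gain Cannot be Hidden

Unless P = NP, the $N^{1-\varepsilon}$ in Theorem 3 cannot be replaced by the $cN$ of Theorem 2.

**Theorem 4.** *Fix an alphabet $\Sigma$ and a constant $\varepsilon>0$. There is a polynomial-time algorithm which, whenever $\mathrm{gain}^\star_{\rm dir}\ge\varepsilon N$, finds a direct tokeniser within the budget that has positive gain. The same holds for marginal tokenisers and $\mathrm{gain}^\star_{\rm marg}$.*

*Proof sketch.* The full proof is in App. C. If some substring is far more frequent than chance, it gives a positive gain by itself. Otherwise, cutting all tokens into pieces of length at most $d$ costs only $O(N\log d/d)$ bits. A vocabulary of constant size then has positive gain, and we find it by enumeration. ∎

## 5 Conclusion

Unless P = NP, the logarithmic lower bound for the bottom-up loss improves to a linear one, which is tight on instances with a positive optimum. The guarantees known for token savings also have no counterpart under log-likelihood, since no efficient algorithm can always beat characters when this is possible. For direct and marginal tokenisers, it remains open where between $N^{1-\varepsilon}$ and $\varepsilon N$ bits a gain becomes detectable.

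## Limitations

Our datasets are artificial, their budgets grow with the input, and we have not optimised any constants. The results on gain use many repeated short strings, so they do not cover datasets consisting of one string. Our objectives have no end-of-string token and no charge for storing the vocabulary. Adding either would require a new analysis of the ballast.

## A Proofs for Bottom-up Tokenisation

We first locate Fact 1 in Kastreva et al. (2026b), using their notation in this paragraph only. They start from a cubic graph $G$ on $J$ vertices with target cut $\kappa$, and fix constants $\lambda,\varepsilon_0$. Their source string (App. B.4) has length $n=36\lambda^3J+1$. Its separators are never adjacent, and every other symbol occurs at most $27\lambda^2$ times, which gives (a). Item (b) is their Proposition 1(i). Their centre bound (App. B.7) says that $m$ merges leave at least $\nu-m+1$ tokens containing a centre. On NO instances, the estimates in the same section give

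$$\nu-K=\lambda^2(\kappa-\mu(G))-H>\varepsilon_0\lambda^2J/2.$$

Taking $m\le K+4$ yields (c) for large $J$. Disjoint copies of $G$ make $J$ as large as required.

### A.1 Proof of Theorem 1 (Loss)

The next lemma uses the idea behind Ziv's inequality (Cover and Thomas, 2006, Ch. 13): many different phrases cannot all be probable.

**Lemma 1.** *Let $w$ be as in Fact 1, with $n$ large. If a segmentation $\sigma$ of $\widetilde w$ has at least $\delta n$ tokens containing a centre, then $\mathfrak G(\sigma)>c_0|\widetilde w|$, where $c_0=\delta/50$.*

*Proof.* Let $\ell=4L+7$ be the length of a codeword. Group the tokens from left to right into **phrases**, closing a phrase as soon as it has at least $3\ell$ characters. Let $z_1,\dots,z_m$ be the closed phrases, viewed as token sequences.

**Step ①. There are many phrases.** Centres are $\ell$ positions apart. Without its last token, a phrase has fewer than $3\ell$ characters, and hence at most three centres. So each phrase has at most four tokens containing a centre, and the unclosed remainder has at most three. Thus $m\ge(\delta n-3)/4\ge\delta n/5$.

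**Step ②. Each phrase is rare.** A phrase contains two consecutive complete codewords. By Fact 1(a), it contains a block $\langle a\rangle$ whose symbol occurs at most $\Delta$ times in $w$. As $11$ marks the starts of blocks, $\langle a\rangle$ occurs at most $2\Delta$ times in $\widetilde w$. No token sequence therefore appears more than $2\Delta$ times among $z_1,\dots,z_m$.

**Step ③. Rare phrases are expensive.** Let $p$ be the empirical token distribution of $\sigma$. By the closing rule, no phrase is a proper prefix of another as a token sequence. The probabilities of the distinct phrases thus sum to at most $1$, and so $\sum_i p(z_i)\le2\Delta$. By convexity, for large $n$,

$$\mathfrak G(\sigma)\ge-\sum_{i=1}^m\log p(z_i)\ge m\log\frac m{2\Delta}>\frac{\delta}{10}\,n\log n.$$

Since $|\widetilde w|=n\ell\le5n\log n$, the lemma follows. ∎

*Proof of Theorem 1.* Two different tokens, each occurring once, have loss $2$. By superadditivity, every positive loss is thus at least $2$. Characters have loss at most $N$, which gives the $N/2$-approximation.

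For hardness, take $\mathcal D=\{\widetilde w,0\}$ with budget $K$, as Kastreva et al. (2026b) do. Every segmentation uses the token $0$ and a token containing $1$, so it has loss at least $2$. On YES instances, Fact 1(b) attains this value. On NO instances, Fact 1(c), Lemma 1 and superadditivity give a loss above $c_0(N-1)\ge cN$, where $c=c_0/2$.

A $cN/2$-approximation would return a loss of at most $cN$ exactly on YES instances. We can test this in polynomial time, because $2^{\mathfrak G(\sigma)}=F^F/\prod_sf_s^{f_s}$ is a rational number of polynomial bit length. ∎

### A.2 Proof of Theorem 2 (Gain)

Call $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ the **character merges**. A sequence containing none of them changes no string.

**Lemma 2.** *A merge sequence containing a character merge has loss at least $\Lambda$ on $\mathcal A$. Equality holds if it contains all four.*

*Proof.* A string of length two becomes one token exactly when its character merge is in the sequence. Suppose $j$ of the four are. If $j=4$, the token frequencies are $8,8,8,8,1,1$, and the loss is $\Lambda$. Otherwise, one copy of $\{00,01,10,11\}$ has $8-j$ tokens, and the possibilities are as follows.

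| $j$ | Counts of the two characters, up to order | Least loss |
|---|---|---|
| 1 | $(4,2)$ or $(3,3)$ | $7\log7-10>9.6$ |
| 2 | $(3,1)$ or $(2,2)$ | $6\log6-3\log3>10.7$ |
| 3 | $(2,0)$ or $(1,1)$ | $5\log5-2>9.6$ |

By superadditivity, the loss on $\mathcal A$ then exceeds $8\cdot9.6+2>\Lambda$. ∎

*Proof of Theorem 2.*

**Step ①. The choice of $t$.** Lemma 1, applied to the character-level segmentation, gives $g(0)>\theta$. Also, $g(t)\le|\widetilde w|+66t-76t$. The chosen $t$ thus satisfies $1\le t\le|\widetilde w|$, and $N\le67|\widetilde w|$. We can find it in polynomial time by computing the rational numbers $2^{g(t)}$ exactly. Superadditivity and the minimality of $t$ give

$$\theta\ge g(t)\ge g(t-1)+66-\Lambda>\theta-11.$$

**Step ②. NO instances.** A sequence without character merges has gain $0$. By Fact 1(c), Lemmas 1 and 2, and superadditivity, any other feasible sequence has loss above

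$$t\Lambda+\theta\ge t\Lambda+g(t)=\mathfrak G_{\rm char}(\mathcal D_t).$$

Hence $\mathrm{gain}^\star_\uparrow=0$.

**Step ③. YES instances.** Collapse $\widetilde w$ with at most $K$ merges, then append the four character merges. The ballast alone has $F=34t$ tokens and loss $t\Lambda$. Adding the single token $\widetilde w$ raises the loss by

$$(F+1)\log(F+1)-F\log F\le\log\bigl(e(F+1)\bigr).$$

The gain is thus at least $\theta-11-\log(e(34t+1))\ge c_0N/100$ for large $n$.

An approximation with any ratio must return a positive gain on YES instances, and cannot do so on NO instances. As in App. A.1, we can test this exactly. ∎

## B Proof of Theorem 3

Throughout, $n$ is sufficiently large. All asymptotic bounds are as $n\to\infty$, uniformly over instances and tokenisers.

Since $q=\log n+O(1)$, each of the $21n/2$ payload strings has length at most $57\log n$. The payload's total length is thus $N_{\mathcal E}\le600\,n\log n$. Set $T'=T+\gamma n/2$, so that $10n\le T\le T'\le14n$. Reduction 2 runs in polynomial time, as $C$ is a constant.

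### B.1 The Payload

**Lemma 3.** *If $\alpha(G)\ge k$, then at most $K$ merges segment $\mathcal E$ into $T$ tokens, none of them in $B$, and turn each string of $B$ into one token.*

*Proof.* We merge in four stages.

*Bits.* Apply $(0,0)$, $(00,00)$, $(0000,0000)$, and the corresponding three merges for $1$. Every run in $\mathcal E$ has length divisible by eight, so each stretched bit becomes one token. We may now describe the merges as acting on $\mathcal E_0$.

*Blocks.* Following Kastreva et al. (2026b), apply $(1,1)$. Then, for $i=3,\dots,q$, merge the first $i-1$ bits of every block with its $i$-th bit. By induction, after round $i$ the tokens longer than one bit are exactly the length-$i$ prefixes of the blocks. At most $|\Gamma|q$ merges thus turn each symbol into one token.

*Graph.* Let $I$ be an independent set of size $k$. Apply the following $3n+k$ merges, in order:

1. $(a_i,b_j)$ for every vertex name $a_ib_j$;
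2. $(\#,\bar v)$ for $v\in I$, and then $(\#\bar v,\#)$ for $v\in I$;
3. $(\#,\bar v)$ for $v\notin I$;
4. $(\bar v,\#)$ for all $v$.

Every vertex-string becomes one token. The edge-string $\#\bar u\#\bar v\#$ becomes $[\#\bar u\#][\bar v\#]$ if $u\in I$, becomes $[\#\bar u][\#\bar v\#]$ if $v\in I$, and becomes $[\#\bar u][\#\bar v][\#]$ otherwise. Exactly $3k$ edges meet $I$, so there are $9n+\frac92n-3k=T$ tokens.

*Ballast.* At most ten more merges finish the six strings of $B$. They do not affect $\mathcal E$, whose tokens all have length at least eight.

In total, we used at most $6+|\Gamma|q+3n+k+10=K$ merges. ∎

**Lemma 4.** *If $\alpha(G)\le k-\gamma n$, then every segmentation of $\mathcal E$ over a vocabulary with budget $K$ has at least $T'$ token occurrences outside $B$.*

*Proof.* Suppose it has $\tau$ such occurrences.

**Step ①. Undoing the stretching.** In analogy with centres, call the fourth character of each stretched bit its **anchor**. A token of length at most three that covers an anchor lies inside one stretched bit. It is therefore constant, and is not in $B$.

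Delete all characters except anchors, and discard the tokens that become empty. This gives a segmentation $\sigma_0$ of $\mathcal E_0$ with at most $\tau$ tokens. If a token contains both characters, a change of character fixes its offset modulo eight, so all its occurrences have the same image. Constant tokens have constant images of length at most $7q$, and there are $14q$ such strings. The number of distinct tokens in $\sigma_0$ is thus at most

$$V=K+2+14q=3n+k+o(n).$$

**Step ②. Counting savings.** Allow two tokens for each copy of a vertex-string and three for each edge-string, for a total of $\frac{45}2n$. A string that uses fewer tokens in $\sigma_0$ credits the difference to one of its longest tokens. Edge-strings have length $7q$, so they only credit tokens longer than $3q$. There are three kinds of credited tokens.

- A token of length at most $3q$ equals one of the $3n$ distinct vertex-strings. Its credit is at most $3$.
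- A token of length $7q$ equals a single edge-string. Its credit is $2$.
- Any other credited token is a proper prefix or suffix of an edge-string, and is longer than $3q$. It thus contains the encoded name of a vertex $v$. As $11$ marks the starts of blocks, only the three edge-strings at $v$ can credit it, each by $1$. Its credit is at most $3$, with equality only if all three do.

Each edge credits at most one token. Tokens of the third kind with credit $3$ therefore correspond to distinct, pairwise non-adjacent vertices. So at most $3n+\alpha(G)$ tokens have credit $3$, and all others have credit at most $2$. Hence

$$\tau\ge\tfrac{45}2n-2V-3n-\alpha(G)=T+k-\alpha(G)-o(n)\ge T'.\qquad∎$$

### B.2 The Ballast

The ballast has $M=8W$ strings, and we write $N_{\mathcal B}$ for its total length. It contains equally many zeros and ones, so by superadditivity,

$$N_{\mathcal B}\le\mathfrak G_{\rm char}(\mathcal D)\le N_{\mathcal B}+N_{\mathcal E}.\tag{2}$$

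Let $\eta=h/W=o(1)$. The relative frequency of $x$ in $\mathcal B$ is $\omega_x=(1+\eta)2^{-|x|}$ for $x\in B_2$, and $\omega_x=(1-\eta)2^{-|x|}$ for $x\in B_3$. Taking whole strings as tokens, the loss on $\mathcal B$ is

$$-M\sum_{x\in B}\omega_x\log\omega_x=N_{\mathcal B}-R,$$

where the **bonus** $R$ equals $4W\bigl[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\bigr]$. A Taylor expansion and the choice of $h$ give

$$R=(1+o(1))\frac{4h^2}{W\ln2}=\Bigl(T+\frac{\gamma n}4+o(n)\Bigr)\log W.\tag{3}$$

For any distribution $p$ on tokens, define

$$\mu=p_0+p_1,\quad u_0=p_{00}+p_{11},\quad u_2=\sum_{x\in B_2}p_x,\quad u_3=\sum_{x\in B_3}p_x,$$

and let $r=1-\mu-u_0-u_2-u_3$ be the remaining mass. Tokens outside the vocabulary have probability zero. Finally, let $Z=\sum_{x\in B}P(x)$. The next inequality is what leaves the ballast with only two good options.

**Lemma 5.** *Every distribution $p$ satisfies*

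$$1-Z\ \ge\ \tfrac12\mu^2(1-\mu)+\mu u_3+(1-\mu)u_0+r.$$

*Proof.* Listing all segmentations gives $P(01)+P(10)=u_2+2p_0p_1$ and

$$\begin{aligned}
P(001)+P(100)&=p_{001}+p_{100}+2p_1p_{00}+p_0u_2+2p_0^2p_1,\\
P(011)+P(110)&=p_{011}+p_{110}+2p_0p_{11}+p_1u_2+2p_0p_1^2.
\end{aligned}$$

Adding these,

$$Z=(1+\mu)u_2+u_3+2p_0p_1(1+\mu)+2p_1p_{00}+2p_0p_{11}.\tag{4}$$

We have $2p_0p_1\le\mu^2/2$ and $2p_1p_{00}+2p_0p_{11}\le2\mu u_0$. Moreover,

$$1-(1+\mu)u_2-u_3=\mu(1-u_2)+u_0+r=\mu(\mu+u_0+u_3+r)+u_0+r.$$

Substituting these into (4) gives $1-Z\ge\frac12\mu^2(1-\mu)+\mu u_3+(1-\mu)u_0+(1+\mu)r$. ∎

### B.3 Proof of the Forward Implication

**Lemma 6.** *If $\alpha(G)\ge k$, then $\mathrm{gain}^\star_\uparrow\ge1$.*

*Proof.* The merges of Lemma 3 produce $M$ ballast tokens and $T$ payload tokens. The ballast tokens contribute $N_{\mathcal B}-R+M\log(1+T/M)$ to the loss. Each payload token contributes at most $\log(M+T)\le\log(9W)$. Since $M\log(1+T/M)\le T\log e$, the loss is at most

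$$N_{\mathcal B}-R+T\log W+5T.$$

By (2) and (3), the gain is at least $(\gamma/4-o(1))\,n\log W-5T\ge1$. ∎

### B.4 Proof of the Backward Implication

**Lemma 7.** *Let $\mathcal S$ be a vocabulary over which every segmentation of $\mathcal E$ has at least $T'$ token occurrences outside $B$. Then every distribution $p$ on $\mathcal S$ has marginal loss at least $\mathfrak G_{\rm char}(\mathcal D)$.*

*Proof.* Suppose that $p$ has a smaller loss. In particular, $P(x)>0$ for all $x\in\mathcal D$. We show that $p$ is close to one of the ballast's two options (Step ①), and then rule out each of them (Steps ② and ③).

**Step ①. Only two options remain.** The marginal loss on the ballast is

$$-M\sum_{x\in B}\omega_x\log P(x)=N_{\mathcal B}-R+M\,\mathrm{KL}(\omega\,\|\,P/Z)+M\log\frac1Z.\tag{5}$$

The last two terms are non-negative, as $Z\le1$ by Lemma 5. The loss on the payload is also non-negative. By (2), those two terms therefore sum to at most $R+N_{\mathcal E}=o(M)$. Hence $Z=1-o(1)$, and Pinsker's inequality gives

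$$P(x)=2^{-|x|}+o(1)\qquad\text{for all }x\in B.\tag{6}$$

Lemma 5 now yields $\mu^2(1-\mu)=o(1)$. So $\mu=1-o(1)$ if $\mu\ge\frac12$, and $\mu=o(1)$ otherwise.

**Step ②. The case $\mu\ge\frac12$.** Let $y=1-\mu=o(1)$. Define a character model by $Q(0)=p_0/\mu$ and $Q(1)=p_1/\mu$, and extend it to strings by multiplication.

The character-level segmentation of a string $x$ has probability $\mu^{|x|}Q(x)$ under $p$. Any other segmentation requires a non-character among the first $|x|$ tokens of the stream, an event of probability $1-\mu^{|x|}$. Therefore

$$|P(x)-Q(x)|\le1-\mu^{|x|}\le|x|\,y.\tag{7}$$

Let $\pi=Q(0)Q(1)$. Applying (6) and (7) to $x=01$ gives $\pi=\frac14+o(1)$. Thus $Q(0)$ and $Q(1)$ are both $\frac12+o(1)$, and $\omega_x/Q(x)=1+o(1)$ for all $x\in B$. Also, $\sum_{x\in B}Q(x)=4\pi$. Using $\ln\xi\le\xi-1$ and (7),

$$\sum_{x\in B}\omega_x\ln\frac{P(x)}{Q(x)}\le\sum_{x\in B}\frac{\omega_x}{Q(x)}\bigl(P(x)-Q(x)\bigr)\le Z-4\pi+o(1)\,y.$$

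In (4), the probability of each non-character token has coefficient at most $2$, and $p_0p_1=\pi\mu^2$. Hence

$$Z-4\pi\le2y+2\pi(1-y)^2(2-y)-4\pi\le(2-10\pi+8\pi y)\,y=-\bigl(\tfrac12-o(1)\bigr)y.$$

Summing over all $M=8W$ ballast strings, we obtain

$$\sum_{x\in\mathcal B}\ln\frac{P(x)}{Q(x)}\le-\frac{My}4=-2Wy.$$

Each payload string has $Q(x)\ge4^{-|x|}\ge n^{-114}$. By (7),

$$\sum_{x\in\mathcal E}\ln\frac{P(x)}{Q(x)}\le N_{\mathcal E}\,n^{114}\,y\le Wy.$$

The loss of $p$ is therefore at least $-\sum_{x\in\mathcal D}\log Q(x)$. By (1), this is at least $\mathfrak G_{\rm char}(\mathcal D)$, a contradiction.

**Step ③. The case $\mu<\frac12$.** Now $\mu=o(1)$. The formulas in the proof of Lemma 5 give $\sum_{x\in B_3}P(x)=u_3+O(\mu)$, so $u_3\ge\frac13$ by (6). Let $z=\mu+u_0+r$ be the mass outside $B$. Lemma 5 gives

$$\log(1/Z)\ge1-Z\ge z/3.$$

By (5), the loss on the ballast is thus at least $N_{\mathcal B}-R+Wz$.

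The payload has at most $2^{N_{\mathcal E}}$ segmentations. By assumption, each has probability at most $z^{T'}$. So $z>0$, and the loss on the payload is at least $T'\log(1/z)-N_{\mathcal E}$.

Applying $\xi\ge\log\xi$ to $\xi=Wz/T'$ gives $Wz+T'\log(1/z)\ge T'\log(W/T')$. By (2) and (3), the total loss minus $\mathfrak G_{\rm char}(\mathcal D)$ is then at least

$$\begin{aligned}
&T'\log W-R-T'\log T'-2N_{\mathcal E}\\
&\qquad\ge\Bigl(\frac\gamma4-o(1)\Bigr)C\,n\log n-15\,n\log n-1200\,n\log n.
\end{aligned}$$

This is positive because $C\gamma/4\ge2500$, which is again a contradiction. ∎

### B.5 Concluding the Proof

*Proof of Theorem 3.* On YES instances, Lemma 6 gives $\mathrm{gain}^\star_\uparrow\ge1$. On NO instances, Lemmas 4 and 7 give $\mathrm{gain}^\star_{\rm marg}=0$.

Let $N_0$ be the length of $\mathcal D$, and repeat $\mathcal D$ exactly $t=N_0^{\lceil1/\varepsilon\rceil}$ times. The new length $N=tN_0$ is polynomial in $n$. The optimal gain stays $0$ on NO instances, and becomes at least $t\ge N^{1-\varepsilon}$ on YES instances.

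Finally, suppose an algorithm returns a feasible vocabulary $\mathcal S$ that admits a positive direct or marginal gain whenever one exists. By dynamic programming, compute the least number of token occurrences outside $B$ in a segmentation of $\mathcal E$ over $\mathcal S$. On NO instances, it is at least $T'$ by Lemma 4. On YES instances, it is below $T'$ by Lemma 7, since a positive direct gain implies a positive marginal gain over the same vocabulary. The algorithm would thus solve the problem of Fact 2. ∎

## C Proof of Theorem 4

If $K=0$, the optimal gain is zero, so assume $K\ge1$. Let $Q$ be the empirical character distribution, extended to strings and datasets by multiplication. Then $\mathfrak G_{\rm char}(\mathcal D)=-\log Q(\mathcal D)$.

By (1), direct tokenisers maximise $\max_\sigma p(\sigma)$ over vocabularies and distributions $p$, while marginal tokenisers maximise $\sum_\sigma p(\sigma)$. Here $\sigma$ ranges over segmentations of the whole dataset. We treat both objectives together.

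**Step ①. Trying a single token.** For each substring $s$ of length at least two, compute greedily the largest number $f$ of disjoint occurrences of $s$. Suppose $f>eNQ(s)$. Give $s$ probability $f/N$, and give each character $a$ probability $(1-f/N)Q(a)$. The segmentation $\sigma$ that uses these $f$ occurrences, and characters elsewhere, satisfies

$$\frac{p(\sigma)}{Q(\mathcal D)}\ge\Bigl(\frac f{NQ(s)}\Bigr)^f\Bigl(1-\frac fN\Bigr)^{N-f}\ge\Bigl(\frac f{eNQ(s)}\Bigr)^f>1.$$

This is a positive gain under both objectives, and we return it. If no substring passes the test, every non-character token of every segmentation satisfies

$$Q(s)\ge\frac{f_s}{eN}.\tag{8}$$

**Step ②. Removing long tokens.** Fix an integer $d\ge2$, and call a token **long** if it has more than $d$ characters. Let $p$ be an optimal distribution. On all strings $x$ of length $1$ to $d$, define

$$p'_x=\Bigl(1-\frac1d\Bigr)p_x+\frac{Q(x)}{d^2}.$$

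These weights sum to at most $1$. The second term pays separately for a piece's length and its content, as in the parsing bounds of Gańczorz (2018).

Given a segmentation $\sigma$, form $\sigma'$ by cutting each long token after every $d$ characters. There are $F'\le N/d$ long token occurrences, and they yield at most $2N/d$ pieces. Hence

$$p'(\sigma')\ge\Bigl(1-\frac1d\Bigr)^Nd^{-4N/d}\prod_{s\text{ not long}}p_s^{f_s}\prod_{s\text{ long}}Q(s)^{f_s}.$$

If $F'>0$, then (8) gives

$$\prod_{s\text{ long}}Q(s)^{f_s}\ge\Bigl(\frac{F'}{eN}\Bigr)^{F'}\prod_{s\text{ long}}\Bigl(\frac{f_s}{F'}\Bigr)^{f_s}\ge(ed)^{-N/d}\prod_{s\text{ long}}p_s^{f_s}.$$

The second inequality uses Gibbs' inequality and the fact that $\xi\log(eN/\xi)$ increases on $(0,N]$. Whether or not $F'>0$, we conclude that

$$p'(\sigma')\ge2^{-O(N\log d/d)}\,p(\sigma),$$

with an absolute implied constant.

Moreover, $\sigma$ is recovered from $\sigma'$ by deleting at most $N/d$ boundaries. Each $\sigma'$ thus has at most $\sum_{i\le N/d}\binom Ni\le(ed)^{N/d}$ preimages. Passing from $p$ to $p'$ therefore costs $O(N\log d/d)$ bits under either objective. We choose the constant $d$ so that this cost and $N\log(1+1/d)$ are both at most $\varepsilon N/3$.

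**Step ③. Enumeration.** Let $K_0$ be the number of strings over $\Sigma$ of length $2$ to $d$, which is a constant. If $K\ge K_0$, the vocabulary of $p'$ fits the budget. If $K<K_0$, the optimal vocabulary itself has fewer than $K_0$ added tokens. In both cases, some tokeniser with at most $\min(K,K_0)$ added tokens has gain at least $2\varepsilon N/3$. We may discard added tokens that are not substrings of $\mathcal D$ and normalise the weights, as neither step increases the loss.

Let $\mathcal S$ be the resulting vocabulary. Round each probability up to a multiple of $1/(d|\mathcal S|)$ and renormalise. No probability shrinks by more than a factor of $1+1/d$, so the gain remains at least $\varepsilon N/3$.

There are $O(N^{2K_0})$ such vocabularies, each with a constant number of rounded distributions. We evaluate all of them by dynamic programming in exact rational arithmetic, and return the best. ∎
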